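# Decision Lower Bounds Beyond $2^{O(n/\log n)}$ Imply State Synthesis Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chia, Liang and Song showed that non-trivial learning of quantum states leads to circuit lower bounds of two kinds, for state synthesis and for decision problems. They prove the two separately. A non-uniform synthesis circuit may depend on its input, so the hardness of a language does not carry over to states in the evident way. We determine how much hardness a relativizing argument needs to carry it over.

If some language in $\mathsf{BQEXP}$ has no quantum circuits of size $2^{O(n/\log n)}$, then some pure state sequence in $\mathsf{stateBQE}$ has no polynomial-size circuits, even to within any constant trace distance below $1$. The proof relativizes. Conversely, for every constant $C$ there is a classical oracle relative to which a language in $\mathsf E$ needs quantum circuits of size $2^{Cn/\log n}$, on average and at all large lengths, and yet $\mathsf{stateBQEXP}\subseteq\mathsf{stateBQP/poly}$.

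## 1 Introduction

*State synthesis* asks for a quantum state $\rho_x$ to be produced from a classical string $x$. Its complexity classes were introduced by Rosenthal and Yuen [RY22]. As with Boolean functions, almost all states need exponential-size circuits, but no sequence that can be synthesized in exponential time is known to need superpolynomial size to approximate.

Chia, Liang and Song [CLS24] connected this problem to tomography. They assume that the states of a circuit class $\mathfrak C$ can be distinguished non-trivially from Haar random states. Their Theorem 1.2 then gives either a fixed-polynomial lower bound or the separation $\mathsf{pureStateBQE}_{\exp}\not\subset\mathsf{pureState}\mathfrak C_{\exp}$. For sufficiently strong $\mathfrak C$, their Theorem 1.3 gives a parallel statement whose superpolynomial conclusion is $\mathsf E\not\subset\mathfrak C$.

They also study how separations pass between the two settings. Their Lemma 3.13 turns uniform state separations into decision separations. In Section 5 they explain why non-uniform separations do not pass back. A synthesis circuit is chosen separately for each $x$, so it can output $|L(x)\rangle$ for any language $L$.

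How far can this connection be improved? If $\mathsf E\not\subset\mathsf{BQP/poly}$ implied a superpolynomial state lower bound, then for general circuits their state conclusion would follow from their decision conclusion. The implications we are aware of need much more. Aaronson [Aar16] obtains explicit hard states from $\mathsf{PSPACE}\not\subset\mathsf{PP/poly}$, which is hardness against *postselected* circuits. For ordinary circuits, amplitude amplification on $2^{-n/2}\sum_x|x,L(x)\rangle$ gives an implication once the hardness of $L$ exceeds $2^{n/2}n^{\omega(1)}$.

We show that the threshold for relativizing proofs is $2^{n/\log n}$.

**Theorem 1.1** (Informal statement of Theorem 3.3). *Suppose some language in $\mathsf{BQEXP}$ has no quantum circuits of size $2^{O(n/\log n)}$. Then for every constant $\delta<1$,*
$$\mathsf{pureStateBQE}_{\exp}\not\subset\mathsf{stateBQP/poly}_\delta .$$
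*This holds relative to every classical oracle.*

In particular, the derandomization-style hypothesis $\mathsf E\not\subset\mathsf{BQSIZE}[2^{\varepsilon n}]$, for any $\varepsilon>0$, gives the superpolynomial state conclusion of [CLS24]. It does so against general circuits, at constant error, and with no learning algorithm.

**Theorem 1.2** (Informal statement of Theorem 6.2). *For every constant $C$ there is a classical oracle relative to which both of the following hold:*

- *Some language in $\mathsf E$ needs quantum circuits of size $2^{Cn/\log n}$, on average and at every large length.*
- *$\mathsf{stateBQEXP}\subseteq\mathsf{stateBQP/poly}$, and likewise with exponentially small error.*

A relativizing proof therefore cannot replace the $O(\cdot)$ in Theorem 1.1 by any fixed constant. Nor can it derive the state conclusion of [CLS24] for general circuits from the decision conclusion, even if the latter is strengthened to $2^{Cn/\log n}$.

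### 1.1 Proof Techniques

**A tree of states.** Suppose explicit states have small circuits. Cut the truth table of $L$ into blocks of $2^\beta$ bits and encode each block as a state. A circuit for that state is a short name for the block, and tomography recovers the block from its name at cost about $2^{O(\beta)}$. Now group the names into blocks and repeat.

Finding a name by exhaustive search takes time exponential in its length. Name lengths therefore grow polynomially in each round, and we can afford $d=\Theta(\log n)$ rounds. With $\beta=n/d$ a single name remains, and $L(x)$ is computed by decoding along one path.

**An oracle that matches the tree.** The oracle has layers at scales $t_1,t_2,\dots$, each a fixed power of the previous one. Layer $i$ stores, at secret addresses, the states computable in time $2^{t_i}$. These states may reveal addresses and contents of lower layers, so we cannot argue that the secrets stay hidden.

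We show instead that the top layer can be traded for quantum advice. Against a circuit of size $S$, each trade multiplies the advice length by $\mathrm{poly}(S)$ and leaves the number of queries unchanged. Only $O(\log\log S)$ layers are within reach. At the end we have $S^{O(\log\log S)}$ qubits of advice, too few to compute a suitably hidden random function.

**Keeping the loss linear.** The new advice length must be *linear* in the old one. Squaring it at each layer would not reach $2^{n/\log n}$. We store a state as two correlated tables of signs and purify their randomness. The old advice then accounts for only linearly many excitations in the purification. Queries to a table can be simulated with a number of auxiliary states linear in that table's excitation count. This count is itself in superposition, so we attach the auxiliary states through a smooth partition of unity, which almost commutes with every query.

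### 1.2 Related Work

Aaronson [Aar16] and Rosenthal [Ros24] showed that explicit state lower bounds imply Boolean lower bounds. Li and Parham [LP26] gave a conditional natural proofs barrier for state lower bounds. Neither result concerns the implication studied here.

Our tree follows the Goldreich–Goldwasser–Micali construction, as used for compression by Korten [Kor21]. Hiding exponential-time computations at secret addresses goes back to Wilson [Wil85].

Our tables are a variant of Forrelation [Aar10] and of the phase-state synthesis of Irani et al. [INN+22]. Cakan [Cak26, Section 11] prepares real states from closely related oracles, consisting of random signs and bits biased by clipped Fourier coefficients. We use a sine bias because it can be purified exactly.

The purification follows Zhandry [Zha19], and the view of its excitations as particles follows [BHNZ25]. Implementing a unitary by weak coupling to copies of a state is the idea of [LMR14]. Handling quantum advice through powers of the success operator follows [CGLQ20, Liu23]. What we add is the removal of a layer with linear loss (Lemma 5.3) and the two matching bounds.

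### 1.3 Discussion and Open Questions

**The role of non-uniformity.** Theorem 1.1 uses exponentially many states of each length, indexed by strings as in [CLS24]. It makes no claim about sequences with one state per length.

**Restricted circuits.** Our decoder performs tomography and list decoding, so the hypothesis concerns general circuits. We do not know the threshold for weak classes such as $\mathsf{QAC}^0$.

**Learning functions.** Quantum learners for Boolean functions give decision lower bounds [AGG+22], but these lie far below our threshold. Whether such a learner for general quantum circuits gives superpolynomial state lower bounds by another route remains open.

## 2 Preliminaries

Logarithms are base 2. Circuits use Hadamard, CNOT and $\pi/8$ gates, which implement the Toffoli gate exactly, and may discard qubits at the end. The *size* of a circuit counts its gates and its qubits, and an oracle gate counts as the number of qubits it touches. A circuit of size $s$ has an $O(s\log s)$-bit description. The fidelity of $\rho$ with $|\psi\rangle$ is $\langle\psi|\rho|\psi\rangle$. It is at least one minus their trace distance.

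### 2.1 Complexity Classes

We follow [CLS24]. A *state sequence* $(\rho_x)_{x\in\{0,1\}^*}$ has $\mathrm{poly}(|x|)$ qubits in each $\rho_x$.

- It is in $\mathsf{stateBQE}_\delta$ if a uniform quantum algorithm prepares $\rho_x$ to trace distance $\delta$ in time $2^{O(|x|)}$, for all long $x$. The class $\mathsf{stateBQEXP}_\delta$ allows time $2^{\mathrm{poly}(|x|)}$.
- It is in $\mathsf{stateBQP/poly}_\delta$ if, for all long $x$, some circuit $C_x$ of size $\mathrm{poly}(|x|)$ prepares $\rho_x$ to trace distance $\delta$.

Omitting the subscript means intersecting over all inverse-polynomial $\delta$. The subscript $\exp$ means intersecting over $\delta=2^{-q}$ for all polynomials $q$. The prefix $\mathsf{pure}$ restricts to pure states.

The class $\mathsf{BQSIZE}[s]$ contains the languages decided with bounded error by quantum circuits of size $O(s)$, one for each input length.

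### 2.2 Oracles and Standard Facts

A classical oracle assigns a sign $\pm1$ to each position. A query multiplies each basis state of the query register by the corresponding sign. One extra position always has sign $+1$, which makes this equivalent to the usual XOR query.

**Fact 2.1** ([GS99]). *Given $M\le Q$ and a set $Y\subseteq\mathbb F_Q^2$, one can list, in deterministic time $\mathrm{poly}(Q)$, all polynomials of degree less than $M$ whose graphs contain more than $\sqrt{M|Y|}$ points of $Y$.*

**Fact 2.2** ([BBBV97]). *Run an algorithm with oracle $O$. Let $\mu_\tau$ be the probability that its $\tau$-th query, if measured, is a position where $O$ and $O'$ differ. Its outputs with $O$ and with $O'$ are within trace distance $2\sum_\tau\sqrt{\mu_\tau}$.*

**Fact 2.3** ([BBC+01]). *If an algorithm takes a quantum input and makes $T$ queries, then the POVM element of each outcome has entries that are polynomials of degree at most $2T$ in the oracle signs.*

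## 3 State Lower Bounds From Decision Lower Bounds

### 3.1 Naming a String by a Circuit

Fix integers $M,s\ge1$ and let $Q$ be the least power of two above $512Ms^3$. For $\mu\in\{0,1\}^M$, let $g_\mu$ be the polynomial over $\mathbb F_Q$ with coefficient list $\mu$, and put
$$|\Gamma_\mu\rangle=Q^{-1/2}\sum_{a\in\mathbb F_Q}|a,g_\mu(a)\rangle .$$
For a circuit $C$ with $2\log Q$ output qubits, let $p_C$ be the distribution of its output in the standard basis. Define
$$Y_C(\gamma)=\{(a,v):p_C(a,v)\ge\gamma/(sQ)\}.$$
Let $\mathrm{List}(Y)$ be the set of polynomials of degree less than $M$ whose graphs contain at least $Q/(4s)$ points of $Y$.

**Definition 3.1** (Name). An *$s$-name* of $\mu$ is a triple $(C,a,v)$ such that $C$ has size at most $s$, $g_\mu\in\mathrm{List}(Y_C(1/4))$, and $g_\mu$ is the unique member of $\mathrm{List}(Y_C(1/8))$ with value $v$ at $a$.

A name has $O(s\log s)$ bits, since $2\log Q\le s$ whenever one exists.

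**Lemma 3.2.**

1. *If a circuit of size at most $s$ has output fidelity at least $1/s$ with $|\Gamma_\mu\rangle$, then $\mu$ has an $s$-name.*
2. *Whether a triple is an $s$-name of $\mu$ can be decided deterministically in time $2^{O(s)}\mathrm{poly}(Q)$.*
3. *There is a quantum circuit of size $\mathrm{poly}(Q)$ that, given any $s$-name of any $\mu$, outputs $\mu$ with probability at least $1-1/Q$.*

*Proof.* (1) Measurement does not decrease fidelity, so
$$\sum_a\sqrt{p_C(a,g_\mu(a))/Q}\ \ge\ s^{-1/2}.$$
Points outside $Y_C(1/4)$ contribute at most $s^{-1/2}/2$. If $G$ points of the graph lie inside it, they contribute at most $\sqrt{G/Q}$ by Cauchy–Schwarz. Hence $G\ge Q/(4s)$.

Next, $|Y_C(1/8)|\le8sQ$, and two distinct graphs share fewer than $M$ points. If $\mathrm{List}(Y_C(1/8))$ had $64s^2$ members, their graphs would cover at least $16sQ-2048s^4M>8sQ$ points of this set. So the list is shorter than that. Its other members therefore agree with $g_\mu$ at fewer than $64s^2M<Q$ arguments in total. Choose any remaining argument $a$, and set $v=g_\mu(a)$.

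(2) The probabilities $p_C(a,v)$ lie in $\mathbb Q(\sqrt2)$ and can be computed exactly in time $2^{O(s)}$. Since $Q/(4s)>\sqrt{8sQM}$, Fact 2.1 computes $\mathrm{List}(Y)$ for any $Y\subseteq Y_C(1/8)$.

(3) Run $C$ from its description $Q^5$ times. By Hoeffding's inequality, with probability at least $1-1/Q$ all empirical frequencies are accurate to $Q^{-2}\le1/(16sQ)$. The set $Y$ of points with frequency at least $3/(16sQ)$ then satisfies $Y_C(1/4)\subseteq Y\subseteq Y_C(1/8)$. Compute $\mathrm{List}(Y)$ and select the member with value $v$ at $a$. ∎

### 3.2 The Tree

**Theorem 3.3.** *For every $L\in\mathsf{BQEXP}$ there is a sequence $(|\psi_z\rangle)\in\mathsf{pureStateBQE}_{\exp}$, with $|\psi_z\rangle$ on $|z|$ qubits, that has the following property. Suppose that for some integer $k\ge1$ and all long $z$, a circuit of size at most $|z|^k$ has output fidelity at least $|z|^{-k}$ with $|\psi_z\rangle$. Then*
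$$L\in\mathsf{BQSIZE}\big[2^{c_0\,n\log(2k)/\log n}\big],$$
*where $c_0$ is an absolute constant. This holds relative to every classical oracle.*

*Proof.* Let $L\in\mathsf{BQTIME}[2^{n^c}]$ for an integer $c\ge1$.

**The sequence.** Read $z\in\{0,1\}^t$ as a deterministic machine, its input, and padding. Run it for $2^t$ steps, letting it query $L$ on strings of length at most $t^{1/c}$. If it prints the table of a function $g:\{0,1\}^q\to\{0,1\}^q$ with $2q\le t$, set
$$|\psi_z\rangle=2^{-q/2}\sum_a|a,g(a)\rangle|0^{t-2q}\rangle .$$
Otherwise set $|\psi_z\rangle=|0^t\rangle$. In time $2^{O(t)}$ we can answer all the queries with total error $2^{-2^t}$ and then prepare the state exactly by table lookup. So the sequence is in $\mathsf{pureStateBQE}_{\exp}$.

**The labels.** Assume the hypothesis, let $n$ be large, and put
$$d=\Big\lfloor\frac{\log n}{2\log(2k)}\Big\rfloor,\qquad \beta=\lceil n/d\rceil,\qquad t_1=n^{2c},\qquad s_j=t_j^k,\qquad t_{j+1}=s_j^2 .$$
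Then $\log s_d=c(2k)^d\log n\le c\sqrt n\log n$.

Consider the complete $2^\beta$-ary tree of height $d$. Its leaves are the strings of length $d\beta\le2n$. Label each leaf with the value of $L$ on its first $n$ bits. At a node of height $j\ge1$, let $\mu$ be the concatenation of the children's labels. Label the node with the lexicographically first $s_j$-name of $\mu$, padded to $s_j^2$ bits.

We show by induction on $j$ that these names exist. At height $j$ we have $|\mu|\le2^\beta t_j$. Since $t_j\ge n^2$, the field size $Q_j$ satisfies
$$\log Q_j\le\beta+O(\log s_j)=o(t_j).$$
The leaf labels can be computed in time $2^{O(n)}$ with queries to $L$ of length $n$. For $j>1$, exhaustive search with Lemma 3.2(2) computes all labels below height $j$ in time
$$2^{O(n+s_{j-1}\log s_{j-1})}=2^{o(t_j)}.$$
These estimates are uniform in $j$. Thus one fixed machine, given $n$ and the node, prints the table of $g_\mu$ within $2^{t_j}$ steps. The machine and its input occupy $O(n)\le t_j$ bits.

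It follows that $|\Gamma_\mu\rangle|0\cdots0\rangle=|\psi_z\rangle$ for some $z$ of length $t_j$. Discarding the extra qubits does not decrease fidelity. The hypothesis and Lemma 3.2(1) now supply a name.

**The circuit.** Hardwire the label of the root. On input $x$, padded with zeros, decode the current label by Lemma 3.2(3). Use the next $\beta$ bits of $x$ to select a child's label, and repeat. After $d$ rounds we hold $L(x)$, except with probability at most $d2^{-\beta}\le1/3$. The size is
$$d\cdot\mathrm{poly}(Q_d)=2^{O(\beta+\log s_d)}=2^{O(n\log(2k)/\log n)}.$$

Relative to an oracle, a circuit of size $s$ reads only positions of length at most $s$. It can still be simulated in time $2^{O(s)}$, and run from its description in size $\mathrm{poly}(s)$. Nothing else changes. ∎

Trace distance $\delta<1$ gives fidelity at least $1-\delta$, so Theorem 1.1 follows.

## 4 Storing States in a Classical Oracle

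Fix a *scale* $t$, and put $N=2^{4t+1}$ and $R=2^{10t}$. In Sections 4 and 5, table indices $x,y$ range over $\{0,1\}^{4t+1}$ and $r$ ranges over $[R]$.

**Definition 4.1** (Table). A *random table* for $h\in\{\pm1\}^N$ consists of signs $u(r,x)$ and $b(r,y)$. The $u(r,x)$ are independent and uniform. Given $u$, the $b(r,y)$ are independent with means $\sin\theta_{r,y}$, where
$$\theta_{r,y}=N^{-1/2}\sum_x(-1)^{x\cdot y}h(x)u(r,x).$$

**Lemma 4.2.** *To every state $\rho$ on at most $t$ qubits one can assign a vector $h$ and an oracle circuit of size $\mathrm{poly}(t)$ such that the following holds for large $t$. With probability at least $1-2^{-6t}$ over a random table for $h$, the circuit with that table as its oracle prepares $\rho$ to trace distance $2^{-t-1}$.*

*Proof.* **From the table to a phase state.** Let $|h\rangle=N^{-1/2}\sum_xh(x)|x\rangle$. Start in the uniform superposition over $(r,y)$. Query $b$, apply Hadamards to the second register, query $u$, and project the first register onto its uniform superposition. The resulting vector is the average over $r$ of the independent unit vectors
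$$\frac1N\sum_{x,y}(-1)^{x\cdot y}u(r,x)b(r,y)|x\rangle .$$
With $\alpha=N^{-1/2}$, independence of the $u(r,x)$ gives
$$\mathbf E[u(r,x)b(r,y)]=\operatorname{Im}\mathbf E[u(r,x)e^{i\theta_{r,y}}]=(-1)^{x\cdot y}h(x)\sin\alpha\cos^{N-1}\alpha .$$
So the average has expectation $c|h\rangle$, where $c=\alpha^{-1}\sin\alpha\cos^{N-1}\alpha\ge0.4$. Its mean squared deviation is at most $1/R$. By Markov's inequality it is within $2^{-2t}$ of $c|h\rangle$ with probability at least $1-2^{-6t}$.

**From a phase state to $\rho$.** Let $\psi$ be a purification of $\rho$ on $2t$ qubits. Let $\phi=|0\rangle\operatorname{Re}\psi+|1\rangle\operatorname{Im}\psi$, a real unit vector on $\ell=2t+1$ qubits. Multiply its entries by $2\ell$-wise independent signs, from a family computable in size $\mathrm{poly}(\ell)$, and apply Hadamards. Call the result $v$.

Each $2^{\ell/2}v_p$ has $2\ell$-th moment at most $(2\ell-1)!!\le\ell^\ell$. Summing over $p\in\{0,1\}^\ell$ shows that some choice of signs gives $|2^{\ell/2}v_p|\le\sqrt{2\ell}$ for all $p$. Fix that choice.

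Choose signs $h(p,j)$, for $j\in\{0,1\}^{2t}$, whose average over $j$ is within $2^{-2t}$ of $2^{\ell/2}v_p/\sqrt{2\ell}$. Projecting the $j$ register of $|h\rangle$ onto its uniform superposition gives $v/\sqrt{2\ell}$, up to error $2^{-2t}$. Undo the Hadamards and the signs. Then apply $\mathrm{diag}(1,i)$ to the first qubit and project it onto $|+\rangle$.

The two stages together produce $c\psi/(2\sqrt\ell)$, up to error $2\cdot2^{-2t}$. So the projections all succeed with probability $\Omega(1/t)$, and they leave a state within $O(\sqrt t\,2^{-2t})$ of $\psi$. Run $O(t^2)$ trials coherently, swap the first success into the output, and discard everything else, including the purifying qubits. ∎

**Definition 4.3** (Layer). Let $(h_z)_{z\in\{0,1\}^t}$ be sign vectors. Independently for each $z$, draw a random table for $h_z$ and a uniform *address* $a_z\in\{0,1\}^{10t}$. The resulting *layer* $\mathcal L$ is an oracle with positions $(z,a,e)$, where $e$ indexes a table entry. Its sign is entry $e$ of table $z$ if $a=a_z$, and $+1$ otherwise.

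A layer has $V=2^{25t+2}$ positions.

## 5 Trading a Layer for Quantum Advice

A *$(B,T)$-algorithm* receives an $n$-bit input and $B\ge1$ qubits of advice, makes at most $T$ queries, and outputs a bit. Its running time is unrestricted. Its *value* $\mathrm{val}(\mathcal A;O,f)$ is the maximum, over advice states, of the probability that it computes $f$ on a uniform input with oracle $O$. Thus the advice may depend arbitrarily on $O$ and $f$.

### 5.1 Purifying a Layer

For one table, let $\mathcal D$ have a *$u$-qubit* for each $(r,x)$ and a *$b$-qubit* for each $(r,y)$. We write Pauli operators on $b$-qubits with primes. Put
$$\Theta_{r,y}=N^{-1/2}\sum_x(-1)^{x\cdot y}h(x)X_{r,x}.$$
Associate an operator $U_e$ to each entry $e$. For the entry $u(r,x)$ it is $X_{r,x}$. For the entry $b(r,y)$ it is
$$X'_{r,y}\exp(-i\Theta_{r,y}Y'_{r,y})=X'_{r,y}\cos\Theta_{r,y}+Z'_{r,y}\sin\Theta_{r,y}.\tag{1}$$
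These are commuting Hermitian involutions.

For a layer, take one copy of $\mathcal D$ and one address register for each $z$. Position $(z,a,e)$ gets the operator
$$U_{z,a,e}=(I-|a\rangle\langle a|)\otimes I+|a\rangle\langle a|\otimes U_e,\tag{2}$$
which acts on the registers of $z$ and uses $h=h_z$. In the state $|\mathrm{vac}\rangle$, every table qubit is $|0\rangle$ and every address register is the uniform superposition $|\omega\rangle$.

Jointly measuring the commuting operators (2) in $|\mathrm{vac}\rangle$ samples a random layer. To see this, first measure the addresses and all the $X_{r,x}$, which commute with (2). These outcomes are uniform. The operators (1) then act on distinct qubits and have means $\sin\theta_{r,y}$.

Fix an orthonormal basis of the address space that contains $|\omega\rangle$. An *excitation* is a table qubit in state $|1\rangle$, or an address register in a basis state other than $|\omega\rangle$. Let $\Pi_{>E}$ project onto states with more than $E$ excitations.

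**Lemma 5.1.** *If $U$ is a product of at most $D$ operators of the form (2), then $\|\Pi_{>E}U|\mathrm{vac}\rangle\|\le8^D2^{-E/2}$.*

*Proof.* Expand (2) to get at most $2^D$ terms. Each is a contraction on at most $D$ address registers, tensored with a product of at most $D$ distinct entry operators. So each term excites at most $2D$ registers other than $u$-qubits.

Apply such a product of entry operators to the all-zero state, and expand each factor (1) in the eigenbasis of its $Y'$. The reduced state of the $u$-qubits is a mixture of product states. Each arises from $|0\cdots0\rangle$ by applying $\exp(i\sum\pm\Theta)$, with one summand per $b$-factor, and then one bit flip per $u$-factor.

The coefficient vectors of distinct operators $\Theta$ are orthonormal. Hence the squared rotation angles sum to the number of $b$-factors. In each product state, the Hamming weight $w$ is therefore a sum of independent bits with total mean at most $D$, and $\mathbf E\,2^w\le e^D$. This gives $\Pr[w>E-2D]\le(4e)^D2^{-E}$. Take square roots and sum over the terms, noting that $4\sqrt e<8$. ∎

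### 5.2 Simulating Queries

A *program register* has an orthonormal basis consisting of $|\bot\rangle$ and the $N$ vectors $|x\rangle$. For an integer $\Lambda\ge1$, put $K_j=\Lambda^22^j$. Let $\mathcal P$ be the direct sum, over $j\ge0$, of the spaces of $K_j$ program registers, together with a one-dimensional summand $|\varnothing\rangle$ that has no registers. Only finitely many summands will be used. Let $W$ be the Hamming weight operator on the $u$-qubits of $\mathcal D$.

**Lemma 5.2.** *There are unitaries $\widetilde U_e$ on $\mathcal D\otimes\mathcal P$, independent of $h$, and isometries $J_h:\mathcal D\to\mathcal D\otimes\mathcal P$ such that*
$$\|\widetilde U_eJ_h-J_hU_e\|\le9/\sqrt\Lambda\qquad\text{for all }e\text{ and }h.$$
*Moreover, $J_h$ maps a basis state with $W=w$ to the same basis state tensored with a state of at most $2\Lambda^2(1+w)$ program registers.*

*Proof.* **The isometry.** Put $\xi(w)=\log(1+w/\Lambda)$ and
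$$\chi_j(w)=\begin{cases}\cos\!\big(\tfrac\pi2(\xi(w)-j)\big)&\text{if }|\xi(w)-j|<1,\\0&\text{otherwise.}\end{cases}$$
The vector $\chi(w)=(\chi_j(w))_{j\ge0}$ has unit length and moves at speed $\pi/2$ as a function of $\xi$. Therefore
$$\|\chi(w+1)-\chi(w)\|\le\frac3{\Lambda+w}.\tag{3}$$
If $\chi_j(w)\ne0$, then $2^{j-1}<1+w/\Lambda<2^{j+1}$, and so
$$\Lambda(w+1)/2\le K_j\le2\Lambda^2(1+w).\tag{4}$$
Let $|\eta\rangle=(|\bot\rangle+|h\rangle)/\sqrt2$ and define
$$J_h\phi=\bigoplus_j\ \chi_j(W)\phi\otimes|\eta\rangle^{\otimes K_j}.$$
This is an isometry, and (4) gives the bound on the number of registers.

**Entries of $u$.** Take $\widetilde U_e=X_{r,x}$. Write $X=\sigma^++\sigma^-$, where $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. Each summand changes $W$ by exactly one, so (3) bounds the error by $6/\Lambda$.

**Entries of $b$.** Fix $(r,y)$ and write $\Theta=\Theta_{r,y}$. On $\mathcal D$ and one program register, define
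$$F=\sum_x(-1)^{x\cdot y}\sigma^-_{r,x}\otimes|x\rangle\langle\bot|,\qquad G=2(F+F^\dagger).$$
These operators do not depend on $h$, and $\langle\eta|G|\eta\rangle=\Theta$.

We have $F^2=0$ and $F^\dagger F\le W$. Since $F$ lowers $W$ by one, also $FF^\dagger\le W+1$. The operators $F^\dagger F$ and $FF^\dagger$ commute with $W$ and have orthogonal supports. Hence $G^2\le4(W+1)$.

Let $\overline G_j$ be the average of the $K_j$ copies of $G$, one for each program register in summand $j$. In $(\overline G_j-\Theta)(\phi\otimes\eta^{\otimes K_j})$, the $i$-th term has register $i$ orthogonal to $\eta$ and all other program registers equal to $\eta$. The terms are therefore orthogonal, and
$$\|(\overline G_j-\Theta)(\phi\otimes\eta^{\otimes K_j})\|^2\le\frac{4\langle\phi|W+1|\phi\rangle}{K_j}.\tag{5}$$

Put $\overline G=\bigoplus_j\overline G_j$, acting as zero on the summand $|\varnothing\rangle$. For a unit vector $\phi$,
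$$(\overline GJ_h-J_h\Theta)\phi=\bigoplus_j(\overline G_j-\Theta)\big(\chi_j(W)\phi\otimes\eta^{\otimes K_j}\big)+\bigoplus_j[\Theta,\chi_j(W)]\phi\otimes\eta^{\otimes K_j}.$$
By (4) and (5), the first sum has norm at most $\sqrt{8/\Lambda}$.

For the second, split $\Theta=\Theta^++\Theta^-$ into its raising and lowering parts. Cauchy–Schwarz gives $\|\Theta^-\phi\|^2\le\langle\phi|W|\phi\rangle$. So between weights $w$ and $w+1$, both parts have norm at most $\sqrt{w+1}$. Each part sends distinct weights to distinct weights. By (3), each therefore contributes at most
$$\max_w\frac{3\sqrt{w+1}}{\Lambda+w}\le\frac3{\sqrt\Lambda}.$$
Altogether $\|\overline GJ_h-J_h\Theta\|\le9/\sqrt\Lambda$.

Define $\widetilde U_e=X'_{r,y}\exp(-i\overline GY'_{r,y})$. For Hermitian $A$ and $\widetilde A$, Duhamel's formula gives $\|e^{-i\widetilde A}J_h-J_he^{-iA}\|\le\|\widetilde AJ_h-J_hA\|$. Since $J_h$ commutes with operators on the $b$-qubits, comparison with (1) finishes the proof. ∎

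### 5.3 Removing a Layer

**Lemma 5.3.** *Let $P$ be an integer larger than an absolute constant, let $T\le P$, and let $\log P\le t\le P$. Let $\mathcal A$ be a $(B,T)$-algorithm that queries a finite oracle $O$ and a layer of scale $t$. There is a $(BP^{13},T)$-algorithm $\mathcal A'$ that queries only $O$ such that, for all $O$, $f$ and $(h_z)$,*
$$\mathrm{val}(\mathcal A';O,f)\ \ge\ \mathbf E_{\mathcal L}\,\mathrm{val}(\mathcal A;(O,\mathcal L),f)-4/P .$$

*Proof.* Fix $O$, $f$ and $(h_z)$. The advice we construct will depend on them, but the algorithm will not.

Let $M(\mathcal L)$ be the POVM element on the advice for the event that $\mathcal A$ succeeds on a uniform input. It is defined, and satisfies $0\le M\le I$, for every $\mathcal L\in\{\pm1\}^V$. The expectation in the statement is $v=\mathbf E\|M(\mathcal L)\|$. We may assume $v\ge1/P$.

**Step 1: low-degree advice.** Let $m=BP$ and let $|\Phi\rangle$ consist of $B$ EPR pairs. Set
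$$\varphi(\mathcal L)=(M(\mathcal L)^m\otimes I)|\Phi\rangle .$$
Let $\lambda$ be a uniformly chosen eigenvalue of $M(\mathcal L)$, for a random layer $\mathcal L$. Then
$$\nu:=\mathbf E\|\varphi(\mathcal L)\|^2=\mathbf E\lambda^{2m}\ge2^{-B}v^{2m}.$$
Write $\Pi_{\mathcal L}$ for the joint eigenprojectors of the operators (2), and define the unit vector
$$\Psi=\nu^{-1/2}\sum_{\mathcal L}\varphi(\mathcal L)\otimes\Pi_{\mathcal L}|\mathrm{vac}\rangle .$$
Run $\mathcal A$ with the first $B$ qubits of $\Psi$ as advice, using the operators (2) in place of the layer's signs. By Jensen's inequality, the success probability is
$$\frac{\mathbf E\lambda^{2m+1}}{\mathbf E\lambda^{2m}}\ge\nu^{1/(2m)}\ge2^{-1/(2P)}v\ge v-\frac1P .$$

**Step 2: few excitations.** By Fact 2.3, $\varphi$ is a multilinear polynomial of degree at most $D=2BP^2$ in the $V$ signs. Its vector coefficients have norm at most $1$, because $\|\varphi\|\le1$ on the whole cube. Substituting the operators (2) into this polynomial and applying it to $|\mathrm{vac}\rangle$ gives $\sqrt\nu\,\Psi$.

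Take $E=130BP^3$. We have $8(V+1)\le2^{31P}$ and $\nu^{-1/2}\le2^{2BP^2}$. Lemma 5.1 gives
$$\|\Pi_{>E}\Psi\|\le\nu^{-1/2}(8(V+1))^D2^{-E/2}\le1/P .$$
Let $\Psi'$ be the normalized projection of $\Psi$ onto at most $E$ excitations. Replacing $\Psi$ by $\Psi'$ costs at most $1/P$ in success probability.

**Step 3: queries independent of $(h_z)$.** Apply Lemma 5.2 with $\Lambda=81P^4$. On the registers of $z$, define the isometry
$$J_z=|\omega\rangle\langle\omega|\otimes(I\otimes|\varnothing\rangle)+(I-|\omega\rangle\langle\omega|)\otimes J_{h_z}.$$
It attaches program registers only when the address is excited.

Let $|\tilde a\rangle$ be the normalized projection of $|a\rangle$ orthogonal to $|\omega\rangle$. Then $\big\||a\rangle\langle a|-|\tilde a\rangle\langle\tilde a|\big\|=2^{-5t}$. Define the unitary
$$\widetilde U_{z,a,e}=I+|\tilde a\rangle\langle\tilde a|\otimes(\widetilde U_e-I).$$
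Replacing $a$ by $\tilde a$ in (2) changes that operator by at most $2\cdot2^{-5t}$. After this replacement, the difference $\widetilde U_{z,a,e}J_z-J_zU_{z,a,e}$ equals $|\tilde a\rangle\langle\tilde a|\otimes(\widetilde U_eJ_{h_z}-J_{h_z}U_e)$. So for the original operator,
$$\|\widetilde U_{z,a,e}J_z-J_zU_{z,a,e}\|\le2\cdot2^{-5t}+P^{-2}\le2P^{-2}.$$

Put $J=\bigotimes_zJ_z$. A query is block diagonal in its position, so the same bound holds for a whole query with $J$ in place of $J_z$.

The algorithm $\mathcal A'$ takes $J\Psi'$ as advice and runs $\mathcal A$, using the $\widetilde U_{z,a,e}$ for the layer and its own oracle for $O$. Telescoping over the $T$ queries costs at most $2/P$. The total loss is at most $4/P$.

**Step 4: the advice length.** Apart from its first $2B$ qubits, $J\Psi'$ is supported on basis states with at most $E$ excitations. In such a state, an excited address whose table has weight $w_z$ carries at most $2\Lambda^2(1+w_z)$ program registers. The other addresses carry none. So there are at most $2\Lambda^2E$ program registers in all.

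Such a basis state is specified by listing its excitations and its program registers in order, with $O(t)$ bits per item. The span of all these states is independent of $O$, $f$ and $(h_z)$. It has dimension $2^{O(\Lambda^2Et)}=2^{O(BP^{12})}$. The advice therefore fits in $BP^{13}$ qubits, and $\mathcal A'$ unpacks it by a fixed isometry. ∎

## 6 An Oracle With Hard Languages and Easy States

The *base oracle* has an independent uniform sign at each position $(x,y)$ with $|x|=|y|$. Define $f$ by letting $(-1)^{f(x)}$ be the product of the $2^{|x|}$ signs in row $x$. Then $f\in\mathsf E$ relative to any oracle that contains the base. Write $f_n$ for its restriction to length $n$.

**Lemma 6.1.** *If $4BT<2^n$, then a $(B,T)$-algorithm that queries only the base has expected value at most $\frac12+\sqrt{B/2^n}$ on $f_n$.*

*Proof.* The success operator is $(I+\Delta)/2$, where $\Delta=\mathbf E_x(-1)^{f(x)}A_x$. Here $A_x$ is the difference of the two POVM elements on input $x$. It is a Hermitian contraction of degree at most $2T$ in the signs.

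Expand $\mathbf E\operatorname{tr}\Delta^{2B}$ over $x_1,\dots,x_{2B}$. The product of the $A_{x_i}$ has degree at most $4BT<2^n$. So a term vanishes unless every row occurs an even number of times. At most a fraction $(2B-1)!!\,2^{-nB}\le(B/2^n)^B$ of the tuples have this form, and each trace is at most $2^B$ in absolute value. Hence
$$\mathbf E\|\Delta\|\le(\mathbf E\operatorname{tr}\Delta^{2B})^{1/(2B)}\le\sqrt{2B/2^n}.\qquad∎$$

**Theorem 6.2.** *For every constant $C\ge1$ there are a classical oracle $O$ and a language $f\in\mathsf E^O$ with the following properties.*

1. *For every error function $\delta$ and polynomial $q$, $\ \mathsf{stateBQEXP}^O_\delta\subseteq\mathsf{stateBQP/poly}^O_{\delta+2^{-q}}$.*
2. *For all large $n$, no quantum circuit with oracle $O$ and size at most $S=\lfloor2^{Cn/\log n}\rfloor$ computes $f_n$ on a uniform input with probability above $1/2+1/S$.*

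*Proof.* **The construction.** Fix an integer $\kappa$ with $\log\kappa\ge100C$, and put $t_i=2^{\kappa^i}$ for $i\ge1$. The oracle consists of the base and one layer of each scale $t_i$, on disjoint sets of positions. The positions of layer $i$ have length between $t_i$ and $O(t_i)$. Let $O_{<i}$ contain the base and the layers below $i$, with $+1$ everywhere else.

Read each $z\in\{0,1\}^{t_i}$ as a deterministic machine, its input, and padding. If within $2^{t_i}$ steps it prints a quantum oracle circuit with at most $t_i$ output qubits, call that circuit $C_z$. Otherwise let $C_z$ prepare $|0\rangle$. The circuit makes at most $2^{t_i}$ queries, and it may query any layer. (A printing machine that uses the oracle can be absorbed into the circuit at polynomial cost.)

Sample the base first and then the layers in order. For layer $i$, let $h_z$ be the vector that Lemma 4.2 assigns to the output of $C_z$ with oracle $O_{<i}$. We show that both properties hold with probability one.

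**States are easy.** Write $t=t_i$ and condition on $O_{<i}$. A position where $O$ differs from $O_{<i}$ must contain a correct address from layer $i$ or above. Any fixed position does so with probability at most $2^{-10t}$. By Fact 2.2, the outputs of $C_z$ with the two oracles have expected trace distance at most $2\cdot2^t\cdot2^{-5t}$. This distance exceeds $2^{-t-1}$ with probability at most $4\cdot2^{-3t}$.

Hardwire $z$ and $a_z$ into the circuit of Lemma 4.2. Except with probability $4\cdot2^{-2t}+2^{-5t}$, the output of every $C_z^O$ with $|z|=t$ is then prepared to distance $2^{-t}$ in size $\mathrm{poly}(t)$. By Borel–Cantelli, almost surely this holds for all large $i$.

Now consider a uniform exponential-time synthesis algorithm and a polynomial $q$. There is a polynomial $p\ge q$ such that, whenever $t_i\ge p(|x|)$, the algorithm's circuit on input $x$ is $C_z$ for some $z\in\{0,1\}^{t_i}$. The least such $t_i$ is at most $p(|x|)^\kappa$ for long $x$. This proves (1).

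**The language is hard.** Let $n$ be large and put $P=S^2$. Let $\varepsilon_n(O)\ge0$ be the best advantage over $1/2$ that a circuit of size at most $S$ achieves on $f_n$. A single $(P,S)$-algorithm, which reads a circuit from its advice and runs it, has value at least $1/2+\varepsilon_n(O)$. It queries only finitely many positions, and no layer with $t_i>S$.

Apply Lemma 5.3 to the layers with $\log P\le t_i\le S$, from the top down. At each step we condition on $O_{<i}$, which fixes $f$ and the vectors $h_z$ of layer $i$. The number of steps is
$$d\le\frac{\log\log S}{\log\kappa}\le\frac{\log n}{100C}.$$
The remaining layers have $t_i<\log P$, so they contain at most $P^{26}$ positions in total. Add all their signs to the advice.

The result is a $(B,S)$-algorithm that queries only the base. Its expected value is at least $1/2+\mathbf E\,\varepsilon_n-4d/P$, and
$$\log B\le(13d+27)\log P\le0.26n+o(n)\le n/3 .$$
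Thus $4BS<2^n$, and Lemma 6.1 gives $\mathbf E\,\varepsilon_n\le4d/S^2+2^{-n/3}$. By Markov's inequality,
$$\Pr[\varepsilon_n>1/S]\le4d/S+S2^{-n/3}.$$
These bounds are summable over $n$, so Borel–Cantelli proves (2). ∎

Intersecting (1) over inverse-polynomial errors, or over exponentially small errors, gives the two inclusions in Theorem 1.2.
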